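\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OL}{\mathcal{L}}
\newcommand{\OG}{\mathcal{G}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\hr}{\hat\rho}

\title{Invariant Statistics of Overfitted It\^o Diffusions:\\ A Sharp Threshold, Eddy Diffusivity, and Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far a learned stochastic differential equation can be overfitted before its invariant statistics are lost. We consider an ergodic diffusion on the torus of dimension $d\ge3$, with a bounded measurable drift that is learned by kernel regression with bandwidth $h$ from one trajectory of length $T$, closed into a loop. The generalization error starts to diverge when $Th^d\to0$. We prove that the statistics are governed by a different quantity, $\kappa=Th^{d-2}$. The one-point statistics are consistent for every vanishing bandwidth. Among bandwidths for which $\kappa$ exceeds a fixed constant, the two-point statistics are consistent if and only if $\kappa\to\infty$. We also identify the error caused by overfitting, with its exact constant and uniformly in the time lag: the fitted noise acts as an eddy diffusivity proportional to $(d-2)/(\kappa\rho)$, where $\rho$ is the invariant density. In three dimensions, a model whose generalization error and Lipschitz constant both diverge can reproduce the statistics at the optimal rate $T^{-1/2}$. Finally, for $d\ge5$ and $Th^{d-4-\varepsilon}\to0$, the two-point statistics become correct again, because the learned equation replays its training trajectory.
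\end{abstract}

\section{Introduction}

A stochastic differential equation (SDE) that is learned from a time series is usually trained by one criterion and judged by another. The drift is fitted by regression, whose natural measure of success is the $L^2$ generalization error. The model is then accepted if a long simulation reproduces the invariant density and the time correlations of the data. A theory of learned dynamics has to explain when the second test is passed.

Zhang, Harlim and Li \cite{ZHL} formulated this question for ergodic It\^o diffusions. They proved that the errors of the one-point and two-point statistics are linear in the error of the coefficients, provided that the estimators are uniformly Lipschitz and consistent in a weighted uniform norm. Their result was applied to deep learning in \cite{GHLY}. Other perturbation bounds use uniform or integral norms of the drift error \cite{HZ,BRS,FM,ZLM,Bir}. On the statistical side, Nickl and Ray \cite{NR} proved a central limit theorem for the invariant measure of a penalized least squares estimator of a smooth periodic drift in dimension $d\le3$. All of these results deduce accurate statistics from an accurate drift. They say nothing about a model that has fitted the noise, and they do not locate the point at which the statistics fail.

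In this paper we locate that point for Nadaraya--Watson regression on a single trajectory. Let $T$ be the length of the trajectory, let $h$ be the bandwidth, and put $\kappa=Th^{d-2}$. Throughout the window
\[
T^{-1/(d-2)}\ll h\ll T^{-1/d},
\]
the generalization error and the Lipschitz constant of the estimator tend to infinity. We show that the invariant statistics converge nevertheless, with no smoothness or reversibility assumption on the true drift. To leading order, the effect of overfitting on the two-point statistics is to replace the true generator $\OL$ by
\begin{equation}\label{eq:eff}
\OL+\frac{c_K}{\kappa\,\rho(x)}\,\Delta ,
\end{equation}
where $\rho$ is the invariant density and $c_K>0$ is an explicit constant of the kernel. The extra term preserves $\rho$, so a test of the invariant density cannot detect it. At the lower end of the window, where $\kappa$ is a large constant, the time correlations are inconsistent for every true drift. For much smaller bandwidths and $d\ge5$ they are consistent again, and the reason is memorization. The error of the two-point statistics thus has a peak at a scale unrelated to the onset of overfitting.

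This differs from benign overfitting and double descent in regression \cite{BLLT,BHMM}, where the generalization error itself is small. It is closer to the plug-in property of undersmoothed estimators \cite{BR}. For nonlinear functionals of a kernel estimator, however, undersmoothing typically creates a bias of the order of the pointwise variance \cite{CJ}, which for the drift would be $(Th^d)^{-1}$. Overfitting and memorization are also studied for score-based generative models \cite{FDDS,MG}, where the data are independent and there are no time correlations to reproduce.

Several ideas in the proofs come from elsewhere. The quantity $(Th^{d-2})^{-1}$ is known as the order of the variance of the kernel estimator of the invariant density \cite{DR}. The identity behind our one-point result is elementary and is in the spirit of Gy\"ongy's mimicking theorem \cite{Gy}. Stream matrices, correctors and second-order expansions are standard in homogenization \cite{FP,Tar}, and our corrector is a linearized Zvonkin transform \cite{Zv}. The competition between the solenoidal and potential parts of a random drift, which produces the factor $d-2$ below, appears in the weak-disorder expansions of \cite{Fi,AN}. The theory of SDEs with distributional drift gives stability in spaces of regularity above $-2/3$ \cite{CC}. The threshold found here corresponds to regularity $-1$, and we reach it by using a conservation law that the estimator inherits from the trajectory.

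In Section~\ref{sec:review} we collect standard estimates. In Section~\ref{sec:main} we define the estimator and state a deterministic perturbation bound, the main theorem, and the sharp threshold. In Section~\ref{sec:above} we prove the main theorem and show that the generalization error diverges. Section~\ref{sec:mem} treats memorization. Section~\ref{sec:summary} summarizes the results and states what remains open. Two longer proofs are given in the appendices.

\section{Existing theory on diffusions with bounded drift}\label{sec:review}

This section records estimates for the semigroup (Section~\ref{sec:semi}), for time averages (Section~\ref{sec:avg}), and for perturbed Kolmogorov equations (Section~\ref{sec:energy}). The arguments are classical, and we include them in the form needed later.

Throughout, $d\ge3$ and $\T=\R^d/\mathbb Z^d$. On the torus, $|x|$ is the distance to the origin. We write $\|\cdot\|_p$ for the Lebesgue norms on $\T$, and $\|f\|_w^2=\int|f|^2w$ for a weight $w$. The constants $C,c$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, on the bound $\beta$ and the kernel $K$ introduced below, and on the integrability exponents involved. The class of observables is
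\[
\OG=\{A\in C^2(\T):\ |A|,\ |\nabla A|,\ |\nabla^2A|\le1\}.
\]

\subsection{The It\^o diffusion and its semigroup}\label{sec:semi}

The true dynamics is the stationary solution on $\T$ of
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(X_t)\td t+\sqrt2\td W_t,\qquad \OL=\Delta+b\cdot\nabla .
\end{equation}

\begin{assu}\label{assu:b}
The drift $b:\T\to\R^d$ is Borel measurable and $|b|\le\beta$, where $\beta\ge1$.
\end{assu}

The equation is well posed \cite{Ver}. By Aronson's two-sided Gaussian bounds \cite{Ar}, its transition density satisfies
\begin{equation}\label{eq:aronson}
p_t(x,y)\lesssim t^{-d/2}e^{-c|x-y|^2/t}\quad(t\le1),\qquad p_t(x,y)\asymp1\quad(t\ge\tfrac12).
\end{equation}
Doeblin's theorem then gives a unique invariant density $\rho\asymp1$ and a constant $\lambda>0$ such that
\begin{equation}\label{eq:mix}
|p_t(x,y)-\rho(y)|\lesssim e^{-\lambda t}\qquad(t\ge1).
\end{equation}
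We write $\rho(f)=\int f\rho$. Since $\Delta\rho=\dv(\rho b)$, the Calder\'on--Zygmund inequality gives $\|\nabla\rho\|_p\lesssim1$ for all $p<\infty$. The stationary current $J=\rho b-\nabla\rho$ is divergence free, and
\begin{equation}\label{eq:divform}
\rho\OL w=\dv(\rho\nabla w)+J\cdot\nabla w=\dv(\rho\nabla w+Jw).
\end{equation}
We use \eqref{eq:divform} to define $\rho\OL w$ when $w$ has only one derivative. Let $P_t$ be the semigroup of \eqref{eq:sde} and let $P_t^*$ be its adjoint in $L^2(\rho)$.

\begin{lem}\label{lem:semi}
Let $A\in\OG$ and $p<\infty$, and let $w(s)$ be either $P_sA$ or $P_s^*A$. Then $|w|\le1$ and
\[
\|\nabla w(s)\|_\infty+\|\nabla^2w(s)\|_p+\|\partial_sw(s)\|_p\lesssim e^{-\lambda s},\qquad
\|\nabla\partial_sP_sA\|_\infty\lesssim(1+s^{-1/2})e^{-\lambda s}.
\]
\end{lem}

\begin{proof}
We may take $p>d$. The adjoint generator is $\OL^*=\Delta+(2\nabla\rho/\rho-b)\cdot\nabla$. Both drifts are bounded in $L^p$, and $\|\nabla w\|_\infty\le\delta\|\nabla^2w\|_p+C_\delta\|w\|_p$ for every $\delta>0$. Hence both generators have domain $W^{2,p}$ in $L^p$, and their graph norms are equivalent to the $W^{2,p}$ norm. By \eqref{eq:mix}, both semigroups decay exponentially on centered functions in $L^p$. Applying this to $A-\rho(A)$, $\OL A$ and $\OL^*A$ proves the first estimate. Duhamel's formula with respect to $e^{s\Delta}$ gives $\|\nabla P_sf\|_\infty\lesssim s^{-1/2}\|f\|_\infty$ for $s\le1$. The second estimate follows, because $\partial_sP_sA=P_s\OL A$ and $\OL A$ is bounded and centered.
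\end{proof}

\subsection{Moments of time averages}\label{sec:avg}

For $T\ge1$ and a bounded function $f$, set
\[
S(f)=\frac1T\int_0^Tf(X_t)\td t,\qquad \|f\|_*=\sup_x\int|x-y|^{2-d}|f(y)|\td y .
\]

\begin{lem}\label{lem:mom}
For every $p<\infty$,
\begin{align}
\Big\|\frac1T\int_0^Tf(X_t)\td W_t\Big\|_{L^p(\PP)}&\lesssim\Big(\frac{\|f^2\|_1}{T}+\frac{\|f^2\|_*}{T^2}\Big)^{1/2},\label{eq:mom1}\\
\|S(f)-\rho(f)\|_{L^p(\PP)}&\lesssim\Big(\frac{\|f\|_1\|f\|_*}{T}\Big)^{1/2}+\frac{\|f\|_*}{T}.\label{eq:mom2}
\end{align}
\end{lem}

\begin{proof}
If $g\ge0$ and $m=\sup_x\E^x\int_0^Tg(X_t)\td t$, the Markov property gives Kac's inequality $\E^x(\int_0^Tg(X_t)\td t)^n\le n!\,m^n$. By \eqref{eq:aronson}, the times $t\le1$ contribute at most $C\|g\|_*$ to $m$, and the remaining times contribute at most $CT\|g\|_1$. The choice $g=f^2$ and the Burkholder--Davis--Gundy (BDG) inequality prove \eqref{eq:mom1}.

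Next let $\phi=\int_0^\infty P_t(f-\rho(f))\td t$. It solves $-\OL\phi=f-\rho(f)$ and lies in every $W^{2,p}$. By \eqref{eq:aronson} and \eqref{eq:mix}, $\|\phi\|_\infty\lesssim\|f\|_*$. By \eqref{eq:divform}, $\|\nabla\phi\|_\rho^2=-\rho(\phi\OL\phi)\lesssim\|f\|_*\|f\|_1$. The It\^o--Krylov formula gives
\[
N_t:=\sqrt2\int_0^t\nabla\phi(X_s)\cdot\mathrm dW_s=\phi(X_t)-\phi(X_0)+\int_0^t(f(X_s)-\rho(f))\td s .
\]
The right-hand side shows that $\E^x\langle N\rangle_1=\E^xN_1^2\lesssim\|f\|_*^2$. Therefore $\sup_x\E^x\langle N\rangle_T\lesssim\|f\|_*^2+T\|f\|_*\|f\|_1$. Kac's inequality for $g=2|\nabla\phi|^2$ and the BDG inequality now prove \eqref{eq:mom2}.
\end{proof}

\subsection{An energy estimate}\label{sec:energy}

Let $\hat b$ be any smooth drift. We denote by $\hat\OL$, $\hat P_t$, $\hr$ and $\hat J$ the generator, semigroup, invariant density and stationary current of
\begin{equation}\label{eq:learned}
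\mathrm dY_t=\hat b(Y_t)\td t+\sqrt2\td W'_t ,
\end{equation}
where $W'$ is a Brownian motion independent of $X$. The next estimate does not involve the size of $\hat b$.

\begin{lem}\label{lem:energy}
Suppose that $z\in L^\infty(0,t;H^1)\cap W^{1,1}(0,t;L^2)$ solves $\hr\,\partial_sz-\hr\hat\OL z=\dv F+f$ weakly. Then, with an absolute constant $C$,
\[
\sup_{s\le t}\|z(s)\|_{\hr}+\Big(\int_0^t\|\nabla z\|_{\hr}^2\td s\Big)^{1/2}\le C\Big[\|z(0)\|_{\hr}+\Big(\int_0^t\|F\|_{1/\hr}^2\td s\Big)^{1/2}+\int_0^t\|f\|_{1/\hr}\td s\Big].
\]
\end{lem}

\begin{proof}
Test the equation with $z$. Since $\int z\hat J\cdot\nabla z=0$, we obtain
$\frac{\mathrm d}{\mathrm ds}\|z\|_{\hr}^2+\|\nabla z\|_{\hr}^2\le\|F\|_{1/\hr}^2+2\|f\|_{1/\hr}\|z\|_{\hr}$. Integration in $s$ and Young's inequality finish the proof.
\end{proof}

\section{Error bounds of the invariant statistics for overfitted models}\label{sec:main}

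We now define the learning procedure (Section~\ref{sec:learn}) and state the results on one-point statistics (Section~\ref{sec:one}) and two-point statistics (Section~\ref{sec:two}). Assumptions~\ref{assu:b} and \ref{assu:K} are in force from here on.

\subsection{Learning the drift from one trajectory}\label{sec:learn}

\begin{assu}\label{assu:K}
The kernel $K\in C^\infty(\R^d)$ is radial and has integral one. Moreover, $K(x)\ge ce^{-|x|}$, and $|\partial^\alpha K(x)|\le C_\alpha e^{-|x|}$ for every multi-index $\alpha$.
\end{assu}

An example is a multiple of $\exp(-\sqrt{1+|x|^2})$. Gaussian and sign-changing kernels are discussed in Section~\ref{sec:remarks}. For $0<h\le1/2$, let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$. Then
\begin{equation}\label{eq:K}
h^{-d}e^{-|x|/h}\lesssim K_h(x)\lesssim h^{-d}e^{-|x|/(2h)},\qquad|\nabla K_h|\lesssim h^{-1}K_h .
\end{equation}
The data are $(X_t)_{0\le t\le T}$ with $T\ge1$. Let $\gamma:[0,1]\to\T$ be a shortest segment from $X_T$ to $X_0$, traversed at constant speed. We call it the closing chord. Define
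\begin{equation}\label{eq:est}
\begin{gathered}
\hr(x)=\frac1T\int_0^TK_h(x-X_t)\td t,\qquad \hat b=\frac{\hat\jmath}{\hr},\\
\hat\jmath(x)=\frac1T\int_0^TK_h(x-X_t)\td X_t+\frac1T\int_0^1K_h(x-\gamma_s)\dot\gamma_s\td s .
\end{gathered}
\end{equation}
The stochastic integral is an It\^o integral. It takes values in every Sobolev space in $x$, so $\hat b$ is smooth. Without the chord, $\hat b$ is the usual Nadaraya--Watson estimator, that is, the limit as $\delta\to0$ of the kernel regression of $(X_{t+\delta}-X_t)/\delta$ on $X_t$. The chord makes the data circular, and it changes $\hat\jmath$ by at most $\sqrt d/T$ in $L^1$. The learned model is \eqref{eq:learned} with this drift.

The results are expressed through
\begin{equation}\label{eq:params}
\kappa=Th^{d-2},\qquad\omega^2=\frac1T\int_h^1r^{3-d}\td r,\qquad
\nu=\frac{d-2}{2\pi^2d\,T}\sum_{m\in\mathbb Z^d\setminus\{0\}}\frac{|\mathcal FK(hm)|^2}{|m|^2},
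\end{equation}
where $\mathcal FK(\xi)=\int K(x)e^{-2\pi i\xi\cdot x}\td x$. One may think of $\kappa$ as the number of separate visits of the trajectory to a ball of radius $h$. The quantity $\omega$ is of order $T^{-1/2}$ for $d=3$, of order $(T^{-1}\log(1/h))^{1/2}$ for $d=4$, and of order $h\kappa^{-1/2}$ for $d\ge5$. In all cases,
\begin{equation}\label{eq:omega}
T^{-1}+h^2\kappa^{-1}\lesssim\omega^2\le h\kappa^{-1}.
\end{equation}
The sum in \eqref{eq:params} is a Riemann sum. Thus $\nu\lesssim\kappa^{-1}$, and as $h\to0$,
\begin{equation}\label{eq:cK}
\kappa\nu\to c_K:=\frac{d-2}{2\pi^2d}\int_{\R^d}\frac{|\mathcal FK(\xi)|^2}{|\xi|^2}\td\xi\in(0,\infty).
\end{equation}

\subsection{One-point statistics}\label{sec:one}

The following conservation law shows that our two uses of the symbol $\hr$ agree.

\begin{prop}\label{prop:one}
Almost surely, the kernel density estimator $\hr$ in \eqref{eq:est} is the unique invariant density of the learned SDE. For all $T\ge1$, $h\le1/2$ and $A\in\OG$,
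\[
\E|\hr(A)-\rho(A)|\lesssim T^{-1/2}+h^2 .
\]
\end{prop}

\begin{proof}
It\^o's formula and the chain rule give
\begin{align*}
K_h(x-X_T)-K_h(x-X_0)&=-\dv\int_0^TK_h(x-X_t)\td X_t+T\Delta\hr(x),\\
K_h(x-X_0)-K_h(x-X_T)&=-\dv\int_0^1K_h(x-\gamma_s)\dot\gamma_s\td s .
\end{align*}
Their sum is $\Delta\hr=\dv\hat\jmath=\dv(\hr\hat b)$, the stationary Fokker--Planck equation of \eqref{eq:learned}. Uniqueness follows from ellipticity. Finally, $\hr(A)=S(K_h*A)$ and $|K_h*A-A|\lesssim h^2$, so the bound follows from \eqref{eq:mom2}.
\end{proof}

\subsection{Two-point statistics}\label{sec:two}

The two-point statistics of the true and the learned dynamics are
\[
k_{A,B}(t)=\rho(B\,P_tA),\qquad\hat k_{A,B}(t)=\hr(B\,\hat P_tA).
\]
We begin with a deterministic bound, valid for any smooth drift $\hat b$ with invariant density $\hr$. It measures the error of the flux $\hr\hat b$ in negative Sobolev norms. Let
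\begin{equation}\label{eq:chi}
g=\hr\hat b-\rho b,\qquad\bar g=\int g,\qquad-\Delta\chi=g-\bar g,\qquad\int\chi=0 .
\end{equation}
Define matrix fields $G$ and $M$, and numbers $\zeta,\eta,\Theta$, by
\begin{equation}\label{eq:GM}
\begin{gathered}
G_{ji}=\partial_j\chi_i,\qquad M=G^\top-G-(\operatorname{Tr}G)I,\\
\zeta=\|\chi\|_{12}+|\bar g|,\qquad\eta=\|G\|_{12},\qquad\Theta=\|1/\hr\|_2\ge1 .
\end{gathered}
\end{equation}
Thus $\zeta$ is a norm of $g$ of order $-2$, and $\eta$ is a seminorm of order $-1$.

\begin{prop}\label{prop:det}
For all $A,B\in\OG$ and $t\ge0$,
\begin{align}
\|\hat P_tA-P_tA\|_{\hr}&\lesssim\Theta^{1/2}(\zeta+\eta^2),\label{eq:det1}\\
\Big|\hat k_{A,B}(t)-k_{A,B}(t)+\int_0^t\!\!\int\frac{\nabla P^*_{t-s}B\cdot MG\,\nabla P_sA}{\rho}\td x\td s\Big|&\lesssim\Theta(\zeta+\eta^3).\label{eq:det2}
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:det}. No bound on $\hat b$ or its derivatives is required, nor any mixing rate of the learned model. For the estimator \eqref{eq:est}, we will show that $MG$ is close to $\nu\rho I$ in a weak sense. This leads to the functional
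\[
\mathcal I_{A,B}(t)=\int_0^t\!\!\int\nabla P^*_{t-s}B\cdot\nabla P_sA\td x\td s,
\]
which is bounded uniformly in $t$ by Lemma~\ref{lem:semi}, and to our main result.

\begin{theo}\label{theo:main}
There are constants $\kappa_0\ge1$ and $C$, depending only on $d$, $\beta$ and $K$, such that whenever $h\le1/2$ and $\kappa\ge\kappa_0$,
\begin{align}
\E\sup_{t\ge0}\sup_{A,B\in\OG}\big|\hat k_{A,B}(t)-k_{A,B}(t)+\nu\,\mathcal I_{A,B}(t)\big|&\le C\big(h^2+\omega+\kappa^{-3/2}\big),\label{eq:main}\\
\E\sup_{t\ge0}\sup_{A\in\OG}\|\hat P_tA-P_tA\|_{\hr}&\le C\big(h^2+\omega+\kappa^{-1}\big).\label{eq:main2}
\end{align}
\end{theo}

The proof is in Section~\ref{sec:above}. By Duhamel's formula, $-\nu\mathcal I_{A,B}$ is the first-order response of $k_{A,B}$ to the perturbation $\nu\rho^{-1}\Delta$ of the generator. This is the meaning of \eqref{eq:eff}. The spurious diffusivity is largest where the data are scarce.

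\begin{coro}[Sharp threshold]\label{coro:sharp}
Let $\mathcal E=\sup_{t\ge0}\sup_{A,B\in\OG}|\hat k_{A,B}(t)-k_{A,B}(t)|$. After enlarging $\kappa_0$, the following statements hold for every drift satisfying Assumption~\ref{assu:b}, as $T\to\infty$ and $h\to0$ with $\kappa\ge\kappa_0$.
\begin{enumerate}[i.]
\item $\E\mathcal E\lesssim h^2+\omega+\kappa^{-1}$.
\item $\mathcal E\to0$ in probability if and only if $Th^{d-2}\to\infty$.
\item If $\kappa\to\infty$ and $\kappa(h^2+\omega)\to0$, then $\kappa\,(\hat k_{A,B}(t)-k_{A,B}(t))\to-c_K\,\mathcal I_{A,B}(t)$ in $L^1(\PP)$, uniformly in $t\ge0$ and $A,B\in\OG$. For $d\ge5$, these conditions say exactly that $T^{-1/(d-2)}\ll h\ll T^{-1/d}$.
\end{enumerate}
\end{coro}

\begin{proof}
Parts (i) and (iii) follow from \eqref{eq:main} and \eqref{eq:cK}. For $d\ge5$ we have $\kappa h^2=Th^d$ and $\kappa\omega\asymp(Th^d)^{1/2}$. By \eqref{eq:omega}, $\omega\to0$, so (i) gives the sufficiency in (ii).

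For the necessity, let $A=(4\pi^2)^{-1}\cos(2\pi x_1)$, and let $w$ be as in Lemma~\ref{lem:semi}. Then $\|w(s)-A\|_2\lesssim s$ and $\|\nabla^2(w(s)-A)\|_2\lesssim1$, so $\|\nabla w(s)-\nabla A\|_2\lesssim s^{1/2}$. Hence $\mathcal I_{A,A}(t)=t\|\nabla A\|_2^2+O(t^{3/2})$, and $\mathcal I_{A,A}(t_0)\ge c$ for some $t_0=t_0(d,\beta)$. For large $\kappa_0$, \eqref{eq:main} and \eqref{eq:cK} give
\[
\E\big[k_{A,A}(t_0)-\hat k_{A,A}(t_0)\big]\ge c\kappa^{-1}-o(1).
\]
The random variable on the left is bounded by $2$. It therefore cannot tend to zero in probability along a subsequence on which $\kappa$ is bounded.
\end{proof}

If $h\to0$ and $\kappa\to\infty$, all finite-dimensional distributions of the stationary learned process converge weakly, in probability, to the true ones. Indeed, \eqref{eq:main2} gives $\|\hat P_tA-P_tA\|_{\hr}\to0$ for every continuous $A$. One then uses induction on the number of time points, the contraction property of $\hat P_t$ in $L^2(\hr)$, and Proposition~\ref{prop:one}.

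\begin{example}
Let $d=3$. For every $h\in[T^{-1/2},T^{-1/4}]$ and large $T$, Corollary~\ref{coro:sharp} gives $\E\mathcal E\lesssim T^{-1/2}$, uniformly over all measurable drifts bounded by $\beta$. This rate is minimax optimal. The drifts $0$ and $T^{-1/2}e_1$ produce data laws at relative entropy $1/4$, while their two-point statistics at lag one, for $A\propto\sin(2\pi x_1)$ and $B\propto\cos(2\pi x_1)$, differ by at least $cT^{-1/2}$. The optimal range contains $h=T^{-2/5}$. For that bandwidth, the mean square generalization error grows at least like $T^{1/5}$, by Proposition~\ref{prop:gen} below.
\end{example}

\section{Learning with a bandwidth above the threshold}\label{sec:above}

In this section $\kappa\ge1$. We first bound the quantities $\zeta$, $\eta$ and $\Theta$ (Section~\ref{sec:esterr}). We then compute the quadratic term and prove Theorem~\ref{theo:main} (Section~\ref{sec:eddy}). The generalization error is treated in Section~\ref{sec:gen}.

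\subsection{Estimation error in negative norms}\label{sec:esterr}

Let $\Psi$ be the mean-zero solution of $-\Delta\Psi=K_h-1$, and let $\Gamma=\nabla\Psi$. The Green function of the torus is $O(|x|^{2-d})$ and its gradient is $O(|x|^{1-d})$. By \eqref{eq:K},
\begin{equation}\label{eq:Psi}
|\Psi(x)|\lesssim(h+|x|)^{2-d},\qquad|\Gamma(x)|\lesssim(h+|x|)^{1-d}.
\end{equation}
For $f=(h+|x|)^{-a}$ with $a>0$, polar coordinates and rearrangement give $\|f\|_1\lesssim\int_h^1r^{d-1-a}\td r$ and $\|f\|_*\lesssim\int_h^1r^{1-a}\td r$. Moreover,
\begin{equation}\label{eq:ints}
\int_h^1r^{1-d}\td r\lesssim\frac T\kappa,\qquad\int_h^1r^{3-d}\td r=T\omega^2,\qquad\int_h^1r^{2-d}\td r\lesssim\frac{T\omega}{\sqrt\kappa},
\end{equation}
where the last bound follows from the first two by the Cauchy--Schwarz inequality. We obtain the following upper bounds, up to constants:
\begin{equation}\label{eq:table}
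\begin{array}{c|cccc}
f&|\Psi|&|\Gamma|&\Psi^2&|\Gamma|^2\\ \hline
\|f\|_1&1&1&T\omega^2&T/\kappa\\
\|f\|_*&T\omega^2&T\omega/\sqrt\kappa&T^2\omega^2/\kappa&T^2/\kappa^2
\end{array}
\end{equation}
The main part of $G$ will be $Z=Z(T,\cdot)$, where
\[
Z_{ji}(t,x)=\frac{\sqrt2}{T}\int_0^t\Gamma_j(x-X_s)\td W^i_s .
\]

\begin{lem}\label{lem:neg}
For $2\le p<\infty$, with all norms taken in $L^p(\PP\otimes\mathrm dx)$,
\[
\|\chi\|+\|\bar g\|\lesssim h^2+\omega,\qquad\|Z\|\lesssim\kappa^{-1/2},\qquad\|G-Z\|\lesssim h+\omega^{1/2}\kappa^{-1/4}+\kappa^{-1}.
\]
In particular, $\|G\|\lesssim h+\kappa^{-1/2}$.
\end{lem}

\begin{proof}
Let $\chi_0$ be the mean-zero solution of $-\Delta\chi_0=\rho b-\rho(b)$. Inserting \eqref{eq:sde} in \eqref{eq:est} gives $\chi=\chi^1+\chi^2+\chi^3+\chi^4$, where
\begin{align*}
\chi^1(x)&=\frac{\sqrt2}T\int_0^T\Psi(x-X_t)\td W_t,&\chi^2(x)&=(S-\rho)\big(\Psi(x-\cdot)b\big),\\
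\chi^3&=K_h*\chi_0-\chi_0,&\chi^4(x)&=\frac1T\int_0^1\Psi(x-\gamma_s)\dot\gamma_s\td s .
\end{align*}
We have $\nabla\chi^1=Z$. By \eqref{eq:mom1} and \eqref{eq:table}, $\|\chi^1\|\lesssim\omega$ and $\|Z\|\lesssim\kappa^{-1/2}$. By \eqref{eq:mom2}, \eqref{eq:table} and $\omega\le\kappa^{-1/2}\le1$, we have $\|\chi^2\|\lesssim\omega$ and $\|\nabla\chi^2\|\lesssim\omega^{1/2}\kappa^{-1/4}$. Since $\|\nabla^2\chi_0\|_p\lesssim1$ and $K$ is even, $\|\chi^3\|\lesssim h^2$ and $\|\nabla\chi^3\|\lesssim h$.

The part of the chord inside a ball of radius $r$ has length at most $2r$. Hence \eqref{eq:Psi} and \eqref{eq:ints} give $|\chi^4|\lesssim\omega\kappa^{-1/2}$ and $|\nabla\chi^4|\lesssim\kappa^{-1}$ everywhere. Finally, $\bar g=S(b)-\rho(b)+\sqrt2W_T/T+O(1/T)$, whose norm is $O(T^{-1/2})$.
\end{proof}

When $\kappa$ is bounded, the trajectory leaves holes, and we cannot expect $\hr$ to be bounded below. The following integrability is enough.

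\begin{lem}\label{lem:holes}
If $\kappa\ge\kappa_0$ and $\kappa_0$ is large enough, then $\E\Theta^2\lesssim1$.
\end{lem}

\begin{proof}
Fix $x$ and $R\ge1$ with $a=Rh\le\sqrt d$. Let $D$ be the ball of radius $a$ about $x$, and let $\xi=\int_{1/2}^1\mathbf 1_D(X_t)\td t$. By \eqref{eq:aronson} and the Markov property, for every starting point $y$,
\[
\E^y\xi\asymp a^d,\qquad\E^y\xi^2\lesssim\|\mathbf 1_D\|_*\,\E^y\xi\lesssim a^2\,\E^y\xi .
\]
For $\theta=c_1a^{-2}$ with $c_1$ small, it follows that $\E^ye^{-\theta\xi}\le1-\frac\theta2\E^y\xi\le\exp(-c_2a^{d-2})$. We iterate this over $\lfloor T\rfloor$ unit time intervals and apply Chernoff's bound. The result is
\[
\PP\big(S(\mathbf 1_D)\le c_3a^d\big)\le\exp(-c_4Ta^{d-2})\le\exp(-c_4\kappa R).
\]
By \eqref{eq:K}, $\hr(x)\gtrsim h^{-d}e^{-R}S(\mathbf 1_D)$. Hence $\PP(\hr(x)<c_5e^{-R})\le\exp(-c_4\kappa R)$. For $Rh>\sqrt d$ this event is empty, again by \eqref{eq:K}. Therefore $\E\hr(x)^{-2}\lesssim1$ once $c_4\kappa\ge3$, and we integrate in $x$.
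\end{proof}

\subsection{The eddy diffusivity}\label{sec:eddy}

The field $Z$ oscillates on the scale $h$, but its quadratic expressions obey a law of large numbers. Let $\sigma^2=2\|\Gamma\|_2^2/(dT)$. By Parseval's identity, $\nu=(d-2)\sigma^2$.

\begin{lem}\label{lem:quad}
For all indices $i,j,k,l$,
\[
\E\big\|Z_{ji}Z_{lk}-\sigma^2\delta_{jl}\delta_{ik}\,\rho\big\|_{H^{-1}}\lesssim\omega+\kappa^{-3/2}.
\]
\end{lem}

\begin{proof}
By It\^o's formula,
\[
Z_{ji}(x)Z_{lk}(x)=\frac{2\delta_{ik}}T\,S\big((\Gamma_j\Gamma_l)(x-\cdot)\big)+N(x),
\]
where $N(x)$ is the sum of $\frac{\sqrt2}T\int_0^TZ_{ji}(t,x)\Gamma_l(x-X_t)\td W^k_t$ and the same term with the two pairs of indices exchanged.

In the first term, replacing $S$ by $\rho$ costs $O(\kappa^{-3/2})$ in $L^2(\PP\otimes\mathrm dx)$, by \eqref{eq:mom2} and \eqref{eq:table}. The symmetries of the cube give $\int\Gamma_j\Gamma_l=\delta_{jl}\|\Gamma\|_2^2/d$. Also, by \eqref{eq:Psi} and \eqref{eq:ints},
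\[
\frac1T\Big\|(\Gamma_j\Gamma_l)*\rho-\rho\int\Gamma_j\Gamma_l\Big\|_2\le\frac{\|\nabla\rho\|_2}T\int|y||\Gamma(y)|^2\td y\lesssim\omega .
\]

It remains to bound $N$. The dual form of Hardy's inequality on $\T$, $d\ge3$, states that $\|f\|_{H^{-1}}^2\lesssim\int|x-y|^2f(x)^2\td x$ for every $y$. We use it with $y=X_t$ in the It\^o isometry in $H^{-1}$, and find
\[
\E\|N\|_{H^{-1}}^2\lesssim\frac1{T^2}\int_0^T\E\int|Z(t,x)|^2(h+|x-X_t|)^{4-2d}\td x\td t .
\]
Split $Z(t,\cdot)$ into $Z((t-1)_+,\cdot)$ and the increment over the last time unit. The first part vanishes for $t\le1$. For $t>1$, the conditional density of $X_t$ given the path up to time $t-1$ is bounded. So the first part contributes at most $C\kappa^{-1}T\omega^2$ to the inner expectation. For the second part we bound the weight by $h^{4-2d}$, which gives at most $Ch^{4-2d}T^{-2}\|\Gamma\|_2^2\lesssim T\kappa^{-3}$. Thus $\E\|N\|^2_{H^{-1}}\lesssim\omega^2\kappa^{-1}+\kappa^{-3}$.
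\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Proposition~\ref{prop:one}, Proposition~\ref{prop:det} applies with $g=\hat\jmath-\rho b$. Lemmas~\ref{lem:neg} and \ref{lem:holes} and the Cauchy--Schwarz inequality turn \eqref{eq:det1} into \eqref{eq:main2}. They also show that the expectation of the right-hand side of \eqref{eq:det2} is $O(h^2+\omega+\kappa^{-3/2})$.

It remains to replace $MG$ by $\nu\rho I$ in \eqref{eq:det2}. By Lemma~\ref{lem:semi}, the matrix field
\[
\rho^{-1}\int_0^t\nabla P^*_{t-s}B\otimes\nabla P_sA\td s
\]
is bounded in $L^\infty\cap H^1$, uniformly in $t$, $A$ and $B$. So it suffices to bound $MG-\nu\rho I$ in $L^1+H^{-1}$. In components,
\begin{equation}\label{eq:MG}
(MG)_{jk}=\sum_i\big(G_{ij}G_{ik}-G_{ji}G_{ik}-G_{ii}G_{jk}\big).
\end{equation}
Put $e=h+\omega^{1/2}\kappa^{-1/4}+\kappa^{-1}$. By Lemma~\ref{lem:neg}, replacing $G$ by $Z$ in \eqref{eq:MG} costs at most
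\[
Ce(\kappa^{-1/2}+e)\lesssim h^2+\omega+\kappa^{-3/2}
\]
in $L^1(\PP\otimes\mathrm dx)$. Here we used $h\kappa^{-1/2}\lesssim\omega$ and $\omega^{1/2}\kappa^{-3/4}\le\omega+\kappa^{-3/2}$. By Lemma~\ref{lem:quad}, the three resulting sums equal $d\sigma^2\rho\,\delta_{jk}$, $\sigma^2\rho\,\delta_{jk}$ and $\sigma^2\rho\,\delta_{jk}$, up to errors of expected $H^{-1}$ norm $O(\omega+\kappa^{-3/2})$. Their combination in \eqref{eq:MG} is $(d-2)\sigma^2\rho\,\delta_{jk}=\nu\rho\,\delta_{jk}$. This proves \eqref{eq:main}.
\end{proof}

\subsection{The generalization error}\label{sec:gen}

We next verify that the models covered by Theorem~\ref{theo:main} can violate both of the sufficient conditions of \cite{ZHL}, consistency and uniform Lipschitz continuity.

\begin{prop}\label{prop:gen}
Let $T\to\infty$ with $\kappa\ge1$ and $Th^d\to0$. Then $\big(Th^d\,\|\hat b-b\|_\rho^2\big)^{-1}$ is bounded in probability. Both $\|\hat b-b\|_\rho$ and the Lipschitz constant of $\hat b$ tend to infinity in probability.
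\end{prop}

\begin{proof}
Let $\xi_t(x)=\frac{\sqrt2}T\int_0^tK_h(x-X_s)\td W_s$ and $V=2d\|K_h\|_2^2/T\asymp(Th^d)^{-1}$. It\^o's formula gives
\[
\|\xi_T\|_2^2=V+\frac{2\sqrt2}T\int_0^T(K_h*\xi_t)(X_t)\cdot\mathrm dW_t .
\]
Split $\xi_t$ at time $(t-1)_+$. We use the bounded conditional density of $X_t$ for the first part, and the Cauchy--Schwarz inequality in $x$ for the second. This gives $\E|(K_h*\xi_t)(X_t)|^2\lesssim V+V^2$. Hence $\|\xi_T\|_2^2/V\to1$ in probability.

Since $\|K_h^2\|_*\lesssim h^{2-2d}$, \eqref{eq:mom1} gives $\E\|\xi_T\|_4^4\lesssim V^2$. By H\"older's inequality, $\|\xi_T\|_1\ge\|\xi_T\|_2^3/\|\xi_T\|_4^2$, so $V^{1/2}/\|\xi_T\|_1$ is bounded in probability. On the other hand,
\[
\|\xi_T\|_1-\beta-\sqrt d\le\|\hat\jmath\|_1\le\|\hr\|_2\|\hat b\|_2,
\]
and $\E\|\hr\|_2^2\lesssim1$ by \eqref{eq:mom2}. As $b$ is bounded and $\rho\asymp1$, the claims on $\|\hat b-b\|_\rho$ follow. The average $\hr(\hat b)=\rho(b)+\bar g$ is bounded in probability. So the oscillation of $\hat b$ diverges, and with it the Lipschitz constant.
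\end{proof}

\subsection{Remarks on the choice of kernel}\label{sec:remarks}

In the proof of Theorem~\ref{theo:main}, the lower bound on $K$ was used only for the positivity of $\hr$ and in Lemma~\ref{lem:holes}. It can be dropped if $\kappa\ge h^{-\varepsilon}$ for some $\varepsilon>0$, with constants that then depend on $\varepsilon$. This covers the Gaussian kernel, as well as sign-changing kernels if we set $\hat b=0$ when $\hr$ is not positive.

To see this, note that $\hr-\rho=-\operatorname{Tr}G$ by the identity $\Delta\hr=\dv\hat\jmath$. Also, $|\nabla\hr|\lesssim h^{-d-1}$, and $\rho$ is H\"older continuous. If $\min\hr<\frac12\min\rho$, then $|G|\ge c$ on a ball of radius $ch^{d+1}$. By Lemma~\ref{lem:neg}, this event has probability at most $C_ph^{-d(d+1)}(h+\kappa^{-1/2})^p$, which is $O(h^2)$ for large $p$. On its complement, $\Theta\lesssim1$.

\section{Learning with a very small bandwidth}\label{sec:mem}

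When $\kappa\to\infty$, the learned SDE generates new trajectories with the right law. When $\kappa$ is a large constant, its correlations are wrong. We now show that for much smaller bandwidths the learned drift overrides the noise $W'$ and carries the solution along the training path, at the original speed.

Given the data, let $\tau$ be uniform on $[0,T]$, draw $Y_0$ from the density $K_h(\cdot-X_\tau)$, and run \eqref{eq:learned}. Then $Y_0$ has density $\hr$, so $Y$ is the stationary learned process.

\begin{theo}[Memorization]\label{theo:mem}
Let $d\ge5$ and $T\to\infty$, and suppose that $Th^{d-4-\varepsilon}\to0$ for some $\varepsilon\in(0,1)$. Then, for every $t\ge0$ and all continuous $A$ and $B$,
\[
|Y_t-X_{\tau+t}|\to0\qquad\text{and}\qquad\hat k_{A,B}(t)\to k_{A,B}(t)\qquad\text{in probability}.
\]
\end{theo}

\subsection{Recovering the time from the position}

We transfer functions of time to the state space. Let $\rho_\gamma(x)=T^{-1}\int_0^1K_h(x-\gamma_s)\td s$. For $\phi\in C_c((0,T))$ put
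\[
\rho_\phi(x)=\frac1T\int_0^T\phi(t)K_h(x-X_t)\td t,\qquad\psi_\phi=\frac{\rho_\phi}{\hr+\rho_\gamma}.
\]
If $\phi$ is also $C^1$, put
\[
J_\phi(x)=\frac1T\int_0^T\phi(t)K_h(x-X_t)\td X_t-\nabla\rho_\phi(x),\qquad F_\phi=\hr\nabla\psi_\phi+\psi_\phi\hat J-J_\phi .
\]
We define the stochastic integral by integration by parts in $t$. It then makes sense for all $\phi$ at once, so $\phi$ may depend on the data. Multiplying It\^o's formula for $K_h(x-X_t)$ by $\phi'(t)$ and integrating gives $\rho_{\phi'}=\dv J_\phi$. By the analogue of \eqref{eq:divform} for $\hat\OL$,
\begin{equation}\label{eq:clock}
\hr\hat\OL\psi_\phi=\dv F_\phi+\rho_{\phi'}=\hr\,\psi_{\phi'}+\dv F_\phi+\rho_\gamma\psi_{\phi'} .
\end{equation}
So $\hat\OL$ acts on these functions as the time derivative, up to two error terms. Since $|\psi_{\phi'}|\le\|\phi'\|_\infty\,\hr/(\hr+\rho_\gamma)$, the second error term satisfies
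\begin{equation}\label{eq:chordterm}
\|\rho_\gamma\psi_{\phi'}\|_{1/\hr}^2\le\|\phi'\|_\infty^2\int\rho_\gamma=\|\phi'\|_\infty^2/T .
\end{equation}
The first is controlled by the self-intersections of the tube around the trajectory.

\begin{lem}\label{lem:overlap}
Let $d\ge5$, $T\ge5$ and $\varepsilon\in(0,1)$. Let $\Phi$ be the set of $C^1$ functions supported in $[2,T-2]$ with $|\phi|,|\phi'|\le1$. Then
\[
\E\sup_{\phi\in\Phi}\Big\{\|F_\phi\|_{1/\hr}^2+\E\big[|\psi_\phi(Y_0)-\phi(\tau)|^2\,\big|\,X\big]\Big\}\le C_\varepsilon h^{-\varepsilon}\big(h+Th^{d-4}\big).
\]
\end{lem}

The proof is in Appendix~\ref{app:overlap}.

\subsection{Replay of the training trajectory}

\begin{proof}[Proof of Theorem~\ref{theo:mem}]
Fix $t\ge0$, a continuous $A$, and $\delta\in(0,1)$. Mollify $s\mapsto A(X_s)$ on the scale $\delta$, and multiply by a cutoff with bounded derivative that is supported in $[t+2,T-2]$ and equals one on $[t+3,T-3]$. Call the result $\phi$, and let $\phi^s=\phi(\cdot+s)$. There is a deterministic constant $C_\delta$ such that $\phi^s\in C_\delta\Phi$ for $0\le s\le t$.

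Write $U\approx U'$ if $\lim_{\delta\to0}\limsup_{T\to\infty}\E|U-U'|^2=0$. Stationarity and continuity of $X$ give $\phi(\tau)\approx A(X_\tau)$ and $\phi^t(\tau)\approx A(X_{\tau+t})$. The hypothesis implies that $h\to0$ and that the bound in Lemma~\ref{lem:overlap} tends to zero. Hence
\begin{equation}\label{eq:approx}
\psi_\phi(Y_0)\approx\phi(\tau)\approx A(X_\tau)\approx A(Y_0),\qquad\psi_{\phi^t}(Y_0)\approx A(X_{\tau+t}).
\end{equation}
By \eqref{eq:clock}, the function $z(s)=\hat P_s\psi_\phi-\psi_{\phi^s}$ satisfies $z(0)=0$ and
\[
\hr\,\partial_sz-\hr\hat\OL z=\dv F_{\phi^s}+\rho_\gamma\psi_{(\phi^s)'} .
\]
Lemmas~\ref{lem:energy} and \ref{lem:overlap} and \eqref{eq:chordterm} show that $\E\|z(t)\|_{\hr}^2\to0$ for each fixed $\delta$. Since $\hat P_t$ is a contraction in $L^2(\hr)$, \eqref{eq:approx} yields
\[
\hat P_tA(Y_0)\approx\hat P_t\psi_\phi(Y_0)\approx\psi_{\phi^t}(Y_0)\approx A(X_{\tau+t}).
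\]
The two ends do not depend on $\delta$. We apply this conclusion to $A$ and to $A^2$, and obtain
\[
\E|A(Y_t)-A(X_{\tau+t})|^2=\E\big[\hat P_t(A^2)(Y_0)-2A(X_{\tau+t})\hat P_tA(Y_0)+A(X_{\tau+t})^2\big]\to0 .
\]
The choices $A=\cos(2\pi x_i)$ and $A=\sin(2\pi x_i)$ prove the first claim. Consequently, $\hat k_{A,B}(t)=\E[B(Y_0)A(Y_t)\,|\,X]$ differs by $o(1)$ in $L^1(\PP)$ from $T^{-1}\int_0^TB(X_s)A(X_{s+t})\td s$. By the ergodic theorem, this average tends to $k_{A,B}(t)$.
\end{proof}

\section{Summary}\label{sec:summary}

We studied the invariant statistics of an SDE learned by kernel regression from one closed trajectory. The generalization error and the statistics break down at different bandwidths: the former at $h\asymp T^{-1/d}$, and the two-point statistics at $h\asymp T^{-1/(d-2)}$. Between these scales the fitted noise averages into a small eddy diffusivity, which we computed exactly. Neither consistency nor a uniform Lipschitz bound is therefore necessary for accurate statistics. What matters is the error of the flux in norms of order $-2$ and $-1$, and the second of these enters only quadratically.

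The results also limit what the usual validation of a learned model can show. For this estimator the one-point statistics are right whether or not the dynamics is. For $d\ge5$, even the two-point statistics can be right merely because the model replays its data.

Several questions remain open. We have not determined the behavior for $\kappa<\kappa_0$ outside the range of Theorem~\ref{theo:mem}, and we do not claim that this range is sharp. For fixed $\kappa$ we expect convergence to a homogenized diffusion, of which \eqref{eq:eff} would be the first-order approximation. Our setting is periodic and continuously observed, with nondegenerate noise, whereas \cite{ZHL} allows unbounded domains, discrete samples and degenerate noise. Finally, the proofs use the conservation law of Proposition~\ref{prop:one}. It holds only approximately without the closing chord, and it is not available for independent samples or for general least squares estimators. It would be interesting to know whether the threshold $Th^{d-2}$ persists in those cases.

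\appendix

\section{Proof of Proposition~\ref{prop:det}}\label{app:det}

The functions $P_tA$ and $\hat P_tA$ are bounded by one, and the double integral in \eqref{eq:det2} is $O(\eta^2)$ by Lemma~\ref{lem:semi}. Both claims are therefore immediate if $\max\{\zeta,\eta\}>1$, and we assume $\zeta,\eta\le1$. We will repeatedly use $\|f\|_{1/\hr}\le\Theta^{1/2}\|f\|_4$. Since $g$ is bounded, $\chi\in W^{2,p}$ for all $p<\infty$.

\medskip\noindent\textbf{Step 1: the perturbation in divergence form.}
Let $r=\hr-\rho$. Subtracting the two stationary equations gives $\Delta r=\dv g$, so $r=-\dv\chi=-\operatorname{Tr}G$. In particular, $\|\hr\|_{12}\lesssim1$. Furthermore,
\[
(\hat J-J)_i=g_i-\partial_ir=\bar g_i+\sum_j\partial_j(G^\top-G)_{ji}.
\]
The matrix $G^\top-G$ is antisymmetric. Hence \eqref{eq:divform} gives, for $w\in W^{1,4}$,
\begin{equation}\label{eq:pert}
\hr\hat\OL w=\rho\OL w+\dv(M\nabla w)+\bar g\cdot\nabla w .
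\end{equation}
We also need the identity
\begin{equation}\label{eq:null}
\dv\big((M+G)\nabla u\big)=\dv\big((\nabla^2u)\chi-\chi\Delta u\big).
\end{equation}
For smooth $u$, both sides equal $\sum_{i,j}\partial_i\chi_j\,\partial_{ij}u-(\dv\chi)\Delta u$. By approximation, the identity holds in the sense of distributions for $u\in W^{2,p}$.

\medskip\noindent\textbf{Step 2: the corrector.}
Set
\[
u(s)=P_sA,\qquad\hat u(s)=\hat P_sA,\qquad q=\nabla u/\rho,\qquad u_1=\chi\cdot q,\qquad z=\hat u-u-u_1 .
\]
Then $\nabla u_1=Gq+(\nabla q)\chi$, where $(\nabla q)_{ji}=\partial_jq_i$. By \eqref{eq:divform}, \eqref{eq:pert} and $\partial_su=\OL u$,
\[
\hr\,\partial_sz-\hr\hat\OL z=\dv\big[M\nabla u+\rho\nabla u_1+M\nabla u_1+(J+\bar g)u_1\big]+\bar g\cdot\nabla u-r\,\partial_su-\hr\,\partial_su_1 .
\]
Now $M\nabla u+\rho\nabla u_1=(M+G)\nabla u+\rho(\nabla q)\chi$, and $-r\,\partial_su=\dv(\chi\,\partial_su)-\chi\cdot\nabla\partial_su$. By \eqref{eq:null}, the right-hand side equals $\dv F+f$, where
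\begin{align*}
F&=MGq+(M+\rho I)(\nabla q)\chi+(\nabla^2u)\chi+(\partial_su-\Delta u)\chi+(J+\bar g)u_1,\\
f&=\bar g\cdot\nabla u-(1+\hr/\rho)\,\chi\cdot\nabla\partial_su .
\end{align*}
Every term other than $MGq$ contains an undifferentiated factor $\chi$ or $\bar g$. Lemma~\ref{lem:semi} and the bound on $\nabla\rho$ give $\|q\|_\infty+\|\nabla q\|_{12}\lesssim e^{-\lambda s}$ and $\|J\|_{12}\lesssim1$. H\"older's inequality then yields
\[
\|F(s)\|_4\lesssim(\zeta+\eta^2)e^{-\lambda s},\qquad\|f(s)\|_4\lesssim\zeta(1+s^{-1/2})e^{-\lambda s},\qquad\|u_1(s)\|_{\hr}\lesssim\zeta .
\]
Lemma~\ref{lem:semi} also shows that $z$ has the regularity required in Lemma~\ref{lem:energy}. Since $z(0)=-u_1(0)$, we conclude that
\begin{equation}\label{eq:z}
\sup_{s\ge0}\|z(s)\|_{\hr}+\Big(\int_0^\infty\|\nabla z\|_{\hr}^2\td s\Big)^{1/2}\lesssim\Theta^{1/2}(\zeta+\eta^2).
\end{equation}
This proves \eqref{eq:det1}.

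\medskip\noindent\textbf{Step 3: duality.}
Fix $t$ and let $v(s)=P_{t-s}^*B$. Then $k_{A,B}(t)=\int\rho Av(0)$ and $\hat k_{A,B}(t)=\int\hr\,\hat u(t)v(t)$. We differentiate $\int\hr\,\hat uv$ in $s$ and use \eqref{eq:pert}. The terms $\int\rho v\OL\hat u$ and $\int\rho\hat u\,\partial_sv$ cancel, and we are left with
\begin{gather*}
\hat k_{A,B}(t)-k_{A,B}(t)=\int rAv(0)+\Lambda(u)+\Lambda(u_1)+\Lambda(z),\\
\Lambda(w):=\int_0^t\!\!\int\big[-\nabla v\cdot M\nabla w+w\,(r\,\partial_sv-\bar g\cdot\nabla v)\big]\td x\td s .
\end{gather*}
We treat the terms in turn. Integration by parts in $s$ gives
\[
\int rAv(0)+\Lambda(u)=\int rBu(t)-\int_0^t\!\!\int\big[\nabla v\cdot M\nabla u+rv\,\partial_su+u\,\bar g\cdot\nabla v\big]\td x\td s .
\]
Both $r$ and $M$ are linear combinations of first derivatives of $\chi$. We move these derivatives onto $Bu(t)$, $\nabla v\otimes\nabla u$ and $v\,\partial_su$. By Lemma~\ref{lem:semi}, the gradient of the first function is bounded in $L^2$, and the gradients of the other two are $O((1+s^{-1/2})e^{-\lambda s})$ in $L^2$. Also, $\|\nabla v(s)\|_\infty\lesssim e^{-\lambda(t-s)}$. Hence the whole expression is $O(\zeta)$, uniformly in $t$.

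Next, inserting $\nabla u_1=Gq+(\nabla q)\chi$ and using H\"older's inequality, we find
\[
\Lambda(u_1)=-\int_0^t\!\!\int\frac{\nabla v\cdot MG\nabla u}{\rho}\td x\td s+O(\zeta).
\]
Finally, by Lemma~\ref{lem:semi} and \eqref{eq:z},
\[
|\Lambda(z)|\lesssim\Theta^{1/2}(\eta+\zeta)\int_0^te^{-\lambda(t-s)}\big(\|\nabla z\|_{\hr}+\|z\|_{\hr}\big)\td s\lesssim\Theta(\eta+\zeta)(\zeta+\eta^2)\lesssim\Theta(\zeta+\eta^3).
\]
Adding the three estimates proves \eqref{eq:det2}.\qed

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

\noindent\textbf{Step 1: time blocks.}
Divide $[0,T]$ into intervals $I_1,\dots,I_{n_*}$ of equal length between $h^2$ and $2h^2$, with left endpoints $t_n$. Write $k_t(x)=K_h(x-X_t)$. For $n\ge1$ define
\[
m_n=\frac1T\int_{I_n}k_t\td t,\qquad
e_n=\sup_{t\in I_n}\frac{|X_t-X_{t_n}|}h,\qquad
R_n=1+\frac{h}{Tm_n}\sup_{t\in I_n}\Big|\int_{t_n}^tk_s\td X_s\Big| .
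\]
We treat the chord as block zero, with $m_0=\rho_\gamma$. Conditionally on the past at time $t_n$, the variable $e_n$ has uniformly Gaussian tails. By \eqref{eq:K}, $e^{-Ce_n}\le k_t/k_{t_n}\le e^{Ce_n}$ on $I_n$. Thus
\[
R_n\le1+e^{Ce_n}h^{-1}\sup_{t\in I_n}\Big|\int_{t_n}^t\frac{k_s}{k_{t_n}}\td X_s\Big| .
\]
By the BDG inequality, all conditional moments of $R_n(x)$ are bounded, uniformly in $x$. By the conditional Minkowski inequality, all moments of
\[
\Xi_n=h^{-d}\int R_n(x)^2e^{-|x-X_{t_n}|/(8h)}\td x
\]
are bounded as well.

\medskip\noindent\textbf{Step 2: a bound that is uniform in $\phi$.}
Let $\phi\in\Phi$, $\psi=\psi_\phi$, $\phi_n=\phi(t_n)$ and $\phi_0=0$. Put $a_n(x)=|\phi_n-\psi(x)|+h^2$. The definitions give
\begin{align*}
\rho_\gamma\psi&=\frac1T\int_0^T(\phi(t)-\psi)k_t\td t,\\
(\hr+\rho_\gamma)\nabla\psi&=\frac1T\int_0^T(\phi(t)-\psi)\nabla k_t\td t-\psi\nabla\rho_\gamma,\\
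\psi\hat J-J_\phi&=\frac1T\int_0^T(\psi-\phi(t))\big(k_t\td X_t-\nabla k_t\td t\big)+\psi\rho_\gamma\dot\gamma .
\end{align*}
The first line shows that $\rho_\gamma|\psi|\lesssim\sum_{n\ge1}m_na_n$. In the other two lines we use the gradient bound in \eqref{eq:K}, and we integrate the stochastic integral by parts on each block. This gives $|F_\phi|\lesssim h^{-1}\sum_{n\ge1}R_nm_na_n$. Since $\hr=\sum_{n\ge1}m_n$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Fphi}
\|F_\phi\|_{1/\hr}^2\lesssim h^{-2}\sum_{n\ge1}\int R_n^2m_na_n^2\td x .
\end{equation}
The conditional expectation in the lemma equals $T^{-1}\iint k_t|\psi-\phi(t)|^2\td x\td t$, so it obeys the same bound.

Up to an error of $2h^2$, $\psi$ is the average of the numbers $\phi_l$, $l\ge0$, with weights $m_l/(\hr+\rho_\gamma)$. For $l\ge1$ let $\delta_{nl}=\min\{|t_n-t_l|,1\}$, and let $\delta_{n0}=\mathbf 1\{2\le t_n\le T-2\}$. Then $|\phi_n-\phi_l|\le2\delta_{nl}$. Jensen's inequality and the bound $m_nm_l/(\hr+\rho_\gamma)\le\sqrt{m_nm_l}$ give
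\begin{equation}\label{eq:ma}
m_na_n^2\lesssim h^4m_n+\sum_{l\ge0,\ l\ne n}\delta_{nl}^2\sqrt{m_nm_l}.
\end{equation}
The right-hand side does not depend on $\phi$.

\medskip\noindent\textbf{Step 3: overlaps.}
By \eqref{eq:K} and the triangle inequality, for $n,l\ge1$,
\begin{align*}
\int R_n^2\sqrt{m_nm_l}\td x&\lesssim\frac{h^2}T\,\Xi_n\,e^{C(e_n+e_l)}\,e^{-|X_{t_n}-X_{t_l}|/(8h)},\\
\int R_n^2\sqrt{m_nm_0}\td x&\lesssim\frac hT\,\Xi_n\,e^{Ce_n}\,e^{-\operatorname{dist}(X_{t_n},\gamma)/(8h)}.
\end{align*}
For $l\ne n$, the last factor in the first line has expectation $O((h^2/\delta_{nl})^{d/2})$, by \eqref{eq:aronson}. If $\delta_{n0}=1$, then \eqref{eq:aronson} also shows that $X_{t_n}$ has a bounded conditional density given $(X_0,X_T)$. The last factor in the second line then has expectation $O(h^{d-1})$. The remaining random factors have bounded moments of every order, so H\"older's inequality removes them at the cost of a factor $C_\varepsilon h^{-\varepsilon}$. For $d\ge5$,
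\[
\sum_{l\ge1,\ l\ne n}\delta_{nl}^2\Big(\frac{h^2}{\delta_{nl}}\Big)^{d/2}\lesssim h^4\sum_{1\le i\le h^{-2}}i^{2-d/2}+\frac T{h^2}\,h^d\lesssim h^3+Th^{d-2}.
\]
There are at most $T/h^2$ blocks. Inserting \eqref{eq:ma} in \eqref{eq:Fphi}, we find that the expectation in the lemma is at most
\[
C_\varepsilon h^{-2}\,\frac T{h^2}\Big[\frac{h^6}T+\frac{h^{2-\varepsilon}}T\big(h^3+Th^{d-2}\big)+\frac{h^{d-\varepsilon}}T\Big]\le 3C_\varepsilon h^{-\varepsilon}\big(h+Th^{d-4}\big).
\]
This proves the lemma.\qed

\end{document}
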